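\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}

\title{On the Sharp Linear Convergence Rate of\\ Generalized ADMM under Calmness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the usual definiteness conditions on its subproblems, the semi-proximal generalized ADMM converges linearly on a two-block convex problem if the inverse KKT mapping is calm at the limit. We determine its worst asymptotic factor $\vartheta^*$ for the squared error. Let $\kappa$ be the calmness modulus, $\sigma$ the penalty and $\rho\in(0,2)$ the relaxation factor. Let $s$ bound the norms of the proximal operators, let $L_A,L_B$ bound those of the constraint operators, and put $h=(L_A^{-2}+L_B^{-2})^{-1}$. For $\kappa\ge8\max\{1,h^{-1/2}\}$ we prove that, up to absolute constant factors,
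\[
\frac1{1-\vartheta^*}\ \asymp\ \kappa^2\Big(\frac{h}{\rho(2-\rho)}+\frac s\sigma\Big)+\kappa\Big(s+\frac{\sigma h}{\rho}+\frac1{\sigma\rho}\Big).
\]
When $\kappa\to\infty$ with the other parameters fixed, the first term is asymptotically exact, including its constant. The previous estimate is quadratic in $s$, $\sigma$ and $1/\sigma$, and can be of order $\kappa^4$ where the true order is $\kappa^2$. Our upper bounds allow arbitrary closed proper convex objectives and nonunique solutions. The lower bounds come from systems of two linear equations and from scalar quadratic programs.
\end{abstract}

\noindent\textbf{Keywords.} Generalized ADMM; semi-proximal terms; calmness; worst-case linear rate; lower bound

\section{Introduction}

Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be finite-dimensional Euclidean spaces. This paper concerns the problem
\begin{equation}\label{prob}
\min\ f(y)+g(z)\qquad\text{s.t.}\qquad A^*y+B^*z=c,
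\end{equation}
where $f$ and $g$ are closed proper convex functions on $\mathcal Y$ and $\mathcal Z$, the maps $A:\mathcal X\to\mathcal Y$ and $B:\mathcal X\to\mathcal Z$ are linear, and $c\in\mathcal X$.

Eckstein \& Bertsekas \cite{EB} introduced a relaxation factor into the alternating direction method of multipliers (ADMM). Fang et al.\ \cite{FHLY} and Adona et al.\ \cite{AGM} combined it with proximal terms. Such terms are used to linearize a subproblem, or to split a multi-block subproblem by a symmetric Gauss--Seidel sweep \cite{LST}, and they may have large norm. With self-adjoint positive semidefinite operators $S$ and $T$, the resulting semi-proximal generalized ADMM reads as follows.

\begin{framed}
\noindent\textbf{Algorithm sPGADMM.} Fix $\sigma>0$, $\rho\in(0,2)$ and $u^0=(y^0,z^0,x^0)$. For $k\ge0$ define $u^{k+1}$ by
\begin{align*}
y^{k+1}&=\argmin_y\ f(y)-\ip{Ax^k}{y}+\tfrac\sigma2\|A^*y+B^*z^k-c\|^2+\tfrac12\|y-y^k\|_S^2,\\
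r^k&=A^*y^{k+1}+B^*z^k-c,\\
z^{k+1}&=\argmin_z\ g(z)-\ip{Bx^k}{z}+\tfrac\sigma2\|\rho r^k+B^*(z-z^k)\|^2+\tfrac12\|z-z^k\|_T^2,\\
x^{k+1}&=x^k-\sigma\big(\rho r^k+B^*(z^{k+1}-z^k)\big).
\end{align*}
\end{framed}

Wang, Li \& Xiao \cite[Theorem 4.1]{WLX}, building on Han, Sun \& Zhang \cite{HSZ}, proved that sPGADMM converges linearly if the inverse of the Karush--Kuhn--Tucker (KKT) mapping is calm with modulus $\kappa$ at the limit. Their factor $\vartheta_0$ is explicit. For $\rho=1$, $\|A\|=\|B\|=1$ and $\|S\|=s$ it satisfies
\begin{equation}\label{old}
(1-\vartheta_0)^{-1}\ge\kappa^2\max\{s,\sigma,\sigma^{-1}\}^2 ,
\end{equation}
and $(1-\vartheta_0)^{-1}$ grows at least like $(2-\rho)^{-2}$ as $\rho\to2$. We ask for the smallest factor that the same hypotheses can guarantee.

Sharp factors are known in other settings. Giselsson \& Boyd \cite{GB} treat smooth strongly convex problems, and Bauschke et al.\ \cite{BBNPW} treat two subspaces. Tao \& Yuan \cite{TY} and Gu \& Yang \cite{GY} give optimal factors for the relaxed proximal point algorithm, and van Treek et al.\ \cite{TPVZ} relate linear rates to error bounds for a fixed-point residual. When these last results are applied to ADMM, the modulus belongs to a splitting operator that changes with the parameters of the algorithm. The modulus $\kappa$ depends only on the problem and the KKT point. Other analyses of primal--dual splitting under error bounds include \cite{ACL,Fer,DLY}. We know of no matching upper and lower bounds in terms of $\kappa$ and the parameters of sPGADMM, even for classical ADMM with a general penalty.

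To state the results, fix $\rho\in(0,2)$, positive numbers $\sigma,\kappa,L_A,L_B$, and $s\ge0$. Call a run of sPGADMM \emph{admissible} if
\[
\|A\|\le L_A,\qquad\|B\|\le L_B,\qquad\|S\|\le s,\qquad\|T\|\le s,
\]
and the hypotheses of \cite{WLX}, recalled in Assumptions \ref{as1} and \ref{as2}, hold with modulus $\kappa$. For a run with limit $\bar u$ put
\[
\vartheta=\limsup_{k\to\infty}\|u^k-\bar u\|^{2/k}.
\]
Let $\vartheta^*$ be the supremum of $\vartheta$ over all admissible runs in all dimensions, and let $\tau^*=(1-\vartheta^*)^{-1}$. Throughout we write
\[
h=\frac1{L_A^{-2}+L_B^{-2}},\quad \omega=\rho(2-\rho),\quad
\alpha=s+\frac{\sigma h}\rho,\quad\beta=\frac1{\sigma\rho},\quad
\Lambda=\frac h\omega+\frac s\sigma,\quad\Gamma=\alpha+\beta .
\]
Theorem \ref{main} shows that, with an absolute constant $C$,
\[
\tfrac1{30}(\Lambda\kappa^2+\Gamma\kappa)\le\tau^*\le C(\Lambda\kappa^2+\Gamma\kappa)
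\qquad\text{whenever }\kappa\ge8\max\{1,h^{-1/2}\},
\]
and that $\tau^*/\kappa^2\to\Lambda$ when $\kappa\to\infty$ with the other parameters fixed. In particular, without proximal terms,
\[
\vartheta^*=1-\frac{\rho(2-\rho)}{\kappa^2}\Big(\frac1{L_A^2}+\frac1{L_B^2}\Big)+o(\kappa^{-2}),
\]
so the penalty does not enter the leading term. In the setting of \eqref{old} with $s=\sigma=\kappa$, the earlier bound is at least $\kappa^4$, while $\tau^*$ has order $\kappa^2$. We also obtain an explicit Q-linear estimate in Theorem \ref{qlin}.

The upper bounds rest on two facts. First, calmness splits into a primal and a dual error bound, which can be given different weights. This is a quantitative relative of the equivalence, due to Ding, Lu \& Yang \cite{DLY}, between metric subregularity and quadratic growth of the primal and dual augmented Lagrangians; see also the smoothed gap of Fercoq \cite{Fer}. Second, when the error decreases slowly, on average at least about half of its square lies in the multiplier. This is an analogue of the virial theorem of mechanics, and we prove it for nonsmooth $f$ and $g$.

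Section \ref{sec2} recalls the hypotheses and proves the two error bounds. Section \ref{sec3} collects inequalities for the iterates. The upper bounds are proved in Section \ref{sec4}, and the lower bounds and the main theorem in Section \ref{sec5}. Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Optimality conditions}

Write $p=(y,z)$, $u=(p,x)$, $\Phi(p)=f(y)+g(z)$, $Kp=A^*y+B^*z$ and $P=\operatorname{diag}(S,T)$. The convex conjugate of $\Phi$ is $\Phi^*$, and $\|p\|_P^2=\ip p{Pp}$. The KKT set is
\[
\Omega=\{(p,x):K^*x\in\partial\Phi(p),\ Kp=c\}.
\]
It is the set of saddle points of the Lagrangian, hence a product $\Omega_P\times\Omega_D$ of closed convex sets. It is also the zero set of the KKT mapping
\[
R(u)=\big(p-\Prox_\Phi(p+K^*x),\ Kp-c\big).
\]
Let $\Sigma_f\succeq0$ satisfy $\ip{\xi-\xi'}{y-y'}\ge\|y-y'\|^2_{\Sigma_f}$ whenever $\xi\in\partial f(y)$ and $\xi'\in\partial f(y')$. Let $\Sigma_g$ play the same role for $g$.

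\begin{assumption}\label{as1}
$\Omega\neq\emptyset$, $\ \Sigma_f+S+\sigma AA^*\succ0$ and $\Sigma_g+T+\sigma BB^*\succ0$.
\end{assumption}

The subproblems are then strongly convex, so the iteration is well defined. To \emph{center} the problem at $(\tilde p,\tilde x)\in\Omega$ means to move the origin to this point and to replace $\Phi$ by $\Phi(\tilde p+\cdot)-\Phi(\tilde p)-\ip{K^*\tilde x}{\cdot}$, block by block. This translates $\Omega$ and the iterates, and preserves the values of $R$. After centering,
\[
c=0,\qquad0\in\Omega,\qquad f,g,f^*,g^*\ \text{are nonnegative and vanish at }0 .
\]
We always work with a centered problem, and name the center when it matters.

\subsection{Calmness}

Under Assumption \ref{as1} the iterates converge to some $\bar u\in\Omega$; see Theorem \ref{glob}. Calmness of $R^{-1}$ at $0$ for $\bar u$ is used in the following form.

\begin{assumption}\label{as2}
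$\dist(u,\Omega)\le\kappa\|R(u)\|$ for all $u$ in a neighborhood of the limit $\bar u$.
\end{assumption}

By Robinson's theorem \cite{Rob}, this holds for some $\kappa$ if $f$ and $g$ are piecewise linear-quadratic. The next lemma separates its primal and dual parts. The proof is the Br{\o}ndsted--Rockafellar argument for enlargements of monotone operators \cite{BS}.

\begin{lemma}\label{split}
Suppose that a centered problem satisfies $\dist(u,\Omega)\le\kappa\|R(u)\|$ for $\|u\|\le\varrho$. Then for all $p$, $x$ and $\xi$,
\begin{align}
\dist(p,\Omega_P)&\le\kappa\|Kp\|+2\sqrt{\kappa\Phi(p)}&&\text{if }\ \|p\|+\sqrt{\kappa\Phi(p)}\le\varrho,\label{ebp}\\
\dist(x,\Omega_D)&\le\kappa\|K^*x-\xi\|+2\sqrt{\kappa\Phi^*(\xi)}&&\text{if }\ \|x\|+\sqrt{\kappa\Phi^*(\xi)}\le\varrho.\label{ebd}
\end{align}
\end{lemma}

\begin{proof}
The operator $\mathcal F(p,x)=(\partial\Phi(p)-K^*x)\times\{Kp\}$ is maximal monotone. Since $\Prox_\Phi$ is nonexpansive, $\|R(u')\|\le\|q'\|$ for every $q'\in\mathcal F(u')$.

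Given $p,x,\xi$, put $u=(p,x)$, $q=(\xi-K^*x,Kp)$ and $\epsilon=\Phi(p)+\Phi^*(\xi)-\ip\xi p$. By Minty's theorem there are $u'=(p',x')$ and $q'=(\xi'-K^*x',Kp')\in\mathcal F(u')$ with $u'+\kappa q'=u+\kappa q$. The subgradient inequality at $p'$ and the Fenchel--Young inequality give
\[
-\kappa^{-1}\|u'-u\|^2=\ip{q'-q}{u'-u}=\ip{\xi'-\xi}{p'-p}\ge-\epsilon .
\]
If $\|u\|+\sqrt{\kappa\epsilon}\le\varrho$, then $\|u'\|\le\varrho$, and hence
\[
\dist(u,\Omega)\le\|u-u'\|+\kappa\|q'\|\le\kappa\|q\|+2\sqrt{\kappa\epsilon}.
\]
The choice $(x,\xi)=(0,0)$ gives \eqref{ebp}, and $p=0$ gives \eqref{ebd}.
\end{proof}

\section{Basic inequalities and global convergence of sPGADMM}\label{sec3}

Assumption \ref{as1} is in force in this section. We pair $z^k$ with $y^{k+1}$ and set
\[
p^k=(y^{k+1},z^k),\qquad a^k=A^*y^{k+1},\qquad b^k=B^*z^k,\qquad w^k=x^k+\sigma b^k .
\]
Then $r^k=Kp^k=a^k+b^k$. The symbol $\Delta$ denotes a backward difference, as in $\Delta p^k=p^k-p^{k-1}$. For $k\ge1$, the multiplier update and the optimality conditions of the subproblems say that
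\begin{align}
w^{k+1}&=w^k-\sigma\rho r^k,\label{w}\\
\xi^k=(\xi_1^k,\xi_2^k)&:=\big(A(x^k-\sigma r^k),\,Bx^k\big)-P\Delta p^k\in\partial\Phi(p^k).\label{xi}
\end{align}
Consequently, for any two indices $k$ and $l$,
\begin{equation}\label{pair}
\ip{\xi^k}{p^l}=\ip{x^k}{r^l}-\sigma\ip{r^k}{a^l}-\ip{\Delta p^k}{Pp^l}.
\end{equation}
We measure the error by $d_k=\dist(v^k,W)$, where
\[
v^k=\big(\sqrt\beta\,w^k,\ P^{1/2}p^{k-1}\big),\qquad
W=\big\{\big(\sqrt\beta\,(x+\sigma B^*z),\ P^{1/2}p\big):(p,x)\in\Omega\big\}.
\]
The number $d_k$ does not depend on the center. Finally, put
\[
\epsilon_k=\ip{\xi^k}{p^k}=\Phi(p^k)+\Phi^*(\xi^k)\ge0,\qquad
D_k=\sigma(2-\rho)\|r^k\|^2+\|\Delta p^k\|_P^2+2\epsilon_k .
\]

\begin{lemma}\label{energy}
For $k\ge1$,
\begin{gather}
\|v^k\|^2-\|v^{k+1}\|^2=D_k,\label{en}\\
0\le2\ip{x^k}{b^k}-\|z^k\|_T^2+\|z^{k-1}\|_T^2\le D_k,\label{cross}\\
\beta\|x^k\|^2+\tfrac\sigma\rho\|b^k\|^2=\beta\|w^k\|^2-\tfrac2\rho\ip{x^k}{b^k}.\label{pyth}
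\end{gather}
\end{lemma}

\begin{proof}
By \eqref{w}, the left side of \eqref{en} equals
\[
2\ip{w^k}{r^k}-\sigma\rho\|r^k\|^2-2\ip{\Delta p^k}{Pp^k}+\|\Delta p^k\|_P^2 .
\]
By \eqref{pair}, $\epsilon_k=\ip{w^k}{r^k}-\sigma\|r^k\|^2-\ip{\Delta p^k}{Pp^k}$. This proves \eqref{en}. The middle expression in \eqref{cross} equals $2g(z^k)+2g^*(\xi_2^k)+\|\Delta z^k\|_T^2$ by \eqref{xi}. Expanding $\|w^k\|^2$ gives \eqref{pyth}.
\end{proof}

Next we bound the increments. Inequality \eqref{desL} below is a descent estimate for an augmented Lagrangian, of the kind used for nonconvex ADMM \cite{TP}. Define
\begin{align*}
\mathcal M_k&=g(z^k)-\ip{w^k}{b^k}+\tfrac\sigma2\|b^k\|^2,\\
\mathcal L_k&=\Phi(p^k)-\ip{x^k}{r^k}+\tfrac\sigma2\|r^k\|^2+\tfrac1\rho\|\Delta z^k\|_T^2,\\
G_k&=\|\Delta p^k\|_P^2+\tfrac\sigma2\|\Delta a^k\|^2+\sigma\big(\tfrac2\rho-\tfrac12\big)\|\Delta b^k\|^2 .
\end{align*}

\begin{lemma}\label{descent}
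For $k\ge2$,
\begin{align}
\|\Delta z^k\|_T^2&\le\sigma\rho\|r^{k-1}\|\,\|b^{k-1}\|+\mathcal M_{k-1}-\mathcal M_k,\label{desM}\\
G_k&\le\sigma\rho\|r^{k-1}\|^2+\mathcal L_{k-1}-\mathcal L_k.\label{desL}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{xi}, $g(z^k)-g(z^{k-1})\le\ip{w^k-\sigma b^k}{\Delta b^k}-\|\Delta z^k\|_T^2$. With \eqref{w} this gives
\[
\mathcal M_k-\mathcal M_{k-1}\le\sigma\rho\ip{r^{k-1}}{b^{k-1}}-\tfrac\sigma2\|\Delta b^k\|^2-\|\Delta z^k\|_T^2,
\]
and \eqref{desM} follows. In the same way,
\[
\Phi(p^k)-\Phi(p^{k-1})\le\ip{x^k}{\Delta r^k}-\sigma\ip{r^k}{\Delta a^k}-\|\Delta p^k\|_P^2 .
\]
Moreover, \eqref{w} can be written as
\begin{equation}\label{dx}
\Delta x^k=-\sigma\rho r^{k-1}-\sigma\Delta b^k .
\end{equation}
Hence, from $k-1$ to $k$, the sum of the first three terms of $\mathcal L$ increases by at most
\begin{equation}\label{inc}
\sigma\rho\|r^{k-1}\|^2+2\sigma\ip{r^{k-1}}{\Delta b^k}+\tfrac\sigma2\big(\|\Delta b^k\|^2-\|\Delta a^k\|^2\big)-\|\Delta p^k\|_P^2 .
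\end{equation}
As in \cite[Lemma 3.1]{WLX}, monotonicity of $\partial g$ gives
\[
\ip{\Delta x^k}{\Delta b^k}\ge\ip{T(\Delta z^k-\Delta z^{k-1})}{\Delta z^k}\ge\tfrac12\big(\|\Delta z^k\|_T^2-\|\Delta z^{k-1}\|_T^2\big).
\]
By \eqref{dx}, this means
\[
2\sigma\ip{r^{k-1}}{\Delta b^k}\le-\tfrac{2\sigma}\rho\|\Delta b^k\|^2-\tfrac1\rho\big(\|\Delta z^k\|_T^2-\|\Delta z^{k-1}\|_T^2\big).
\]
Substitution into \eqref{inc} proves \eqref{desL}.
\end{proof}

Global convergence is known \cite[Theorem 3.1]{WLX}. We include a short proof because we need the accompanying estimates.

\begin{theorem}\label{glob}
The sequence $\{u^k\}$ converges to a point $\bar u\in\Omega$, the set $W$ is closed and convex, and $d_k\downarrow0$. There is a constant $C_0$, independent of $k$ and of the center, such that
\begin{equation}\label{c0}
\|(p^k,x^k)\|\le C_0\|v^k\| .
\end{equation}
If $\tilde u^k\in\Omega$ represents the point of $W$ nearest to $v^k$, then $\|\tilde u^k-\bar u\|\le C_0d_k$ and $\|(p^k,x^k)-\bar u\|\le2C_0d_k$. In particular, $\vartheta\le\limsup_kd_k^{2/k}$.
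\end{theorem}

\begin{proof}
By \eqref{cross} and \eqref{pyth}, $\|x^k\|$ and $\|b^k\|$ are at most fixed multiples of $\|v^k\|$. By \eqref{en}, so are $\|r^k\|$, $\|a^k\|$, $\|p^k\|_P$ and $\sqrt{\epsilon_k}$. Since $\epsilon_k\ge\|y^{k+1}\|_{\Sigma_f}^2+\|z^k\|_{\Sigma_g}^2$, Assumption \ref{as1} yields \eqref{c0}.

By \eqref{en}, the iterates are therefore bounded and $D_k\to0$. By \eqref{xi}, any cluster point $\bar u$ of $(p^k,x^k)$ is in $\Omega$. Center at $\bar u$. The nonincreasing sequence $\|v^k\|$ has a subsequence tending to zero, so $u^k\to\bar u$ by \eqref{c0}. Since \eqref{en} holds for every center, $d_k\downarrow0$.

A run started in $\Omega$ is constant. Thus \eqref{c0} shows that the linear map from $\Omega$ onto $W$ has a Lipschitz inverse, and $W$ is closed and convex. Finally, center at $\tilde u^k$. All $(p^j,x^j)$ with $j\ge k$, and hence their limit, have norm at most $C_0d_k$.
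\end{proof}

\section{Linear convergence of sPGADMM}\label{sec4}

Fix an admissible run. We examine the iterates from an index $k_0\ge1$ onward, with the problem centered at $\tilde u^{k_0}$. Lemma \ref{split} will only be applied to points whose norms are at most a fixed multiple of $d_{k_0}$, with values of $\Phi$ or $\Phi^*$ at most $d_{k_0}^2$. By Theorem \ref{glob} and Assumption \ref{as2}, its hypotheses hold once $k_0$ is large. We assume this from now on.

\subsection{A one-step estimate}

Put $\theta=h/L_B^2$, so that $1-\theta=h/L_A^2$, and define
\[
Jp=\theta B^*z-(1-\theta)A^*y,\qquad\hat x^k=x^k-\theta\sigma r^k .
\]
Then $\|J\|^2\le\theta^2L_B^2+(1-\theta)^2L_A^2=h$ and $B^*z=Jp+(1-\theta)Kp$. From \eqref{w} and \eqref{xi},
\begin{equation}\label{hat}
K^*\hat x^k-\xi^k=P\Delta p^k-\sigma J^*r^k,\qquad
w^{k+1}=\hat x^k+\sigma Jp^k+(1-\rho)\sigma r^k .
\end{equation}
For a finite set $I$ of indices $k\ge k_0$, a subscript $I$ denotes the mean over $I$, and $v_I^+$ is the mean of $v^{k+1}$. Convexity gives $\Phi(p_I)+\Phi^*(\xi_I)\le\epsilon_I$. By Lemma \ref{split} and \eqref{hat},
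\begin{align}
\dist(\hat x_I,\Omega_D)&\le\kappa\big(\sigma\sqrt h\,\|r_I\|+\sqrt s\,\|(\Delta p)_I\|_P\big)+2\sqrt{\kappa\Phi^*(\xi_I)},\label{md}\\
\dist(p_I,\Omega_P)&\le\kappa\|r_I\|+2\sqrt{\kappa\Phi(p_I)}.\label{mp}
\end{align}
The map $p\mapsto(\sqrt\beta\,\sigma Jp,P^{1/2}p)$ has norm at most $\sqrt\alpha$, and $B^*z=Jp$ on $\Omega_P$. Since $\Omega=\Omega_P\times\Omega_D$, the second identity in \eqref{hat} gives
\begin{equation}\label{mv}
\dist(v_I^+,W)\le\sqrt\beta\dist(\hat x_I,\Omega_D)+\sqrt\alpha\dist(p_I,\Omega_P)+|1-\rho|\,\sigma\sqrt\beta\,\|r_I\| .
\end{equation}

\begin{theorem}\label{qlin}
For every admissible run and all sufficiently large $k$,
\[
d_{k+1}^2\le\frac{N_1}{1+N_1}\,d_k^2,\qquad\text{where}\quad
N_1=\frac{\big(2\kappa\sqrt{h+s/\sigma}+|1-\rho|\big)^2}{\rho(2-\rho)}+2\Gamma\kappa .
\]
\end{theorem}

\begin{proof}
Take $k_0=k$ and $I=\{k\}$, and put $X=D_k-2\epsilon_k$. Then $\beta\sigma^2\|r^k\|^2\le X/\omega$, and
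\[
\beta\big(\sigma\sqrt h\|r^k\|+\sqrt s\|\Delta p^k\|_P\big)^2\le\Big(\frac h\omega+\frac s{\sigma\rho}\Big)X,\qquad
\alpha\|r^k\|^2\le\Big(\frac h\omega+\frac s{\sigma(2-\rho)}\Big)X .
\]
The two coefficients of $X$ add up to $2(h+s/\sigma)/\omega$. Thus \eqref{md}--\eqref{mv} and the Cauchy--Schwarz inequality give
\[
d_{k+1}\le\big(2\kappa\sqrt{h+s/\sigma}+|1-\rho|\big)\sqrt{X/\omega}+\sqrt{2\Gamma\kappa}\,\sqrt{2\epsilon_k}\le\sqrt{N_1D_k}.
\]
Since $\|v^k\|=d_k$, identity \eqref{en} gives $D_k\le d_k^2-d_{k+1}^2$.
\end{proof}

\subsection{Windows of slow progress}

To obtain the correct dependence on $\rho$ and the exact leading constant, we must look at many steps together. Let $\eta$ be the reciprocal of an integer that is at least $10$, and let
\begin{equation}\label{len}
n=\ell/\eta,\qquad\text{where $\ell$ is an integer and }\ \ell\ge\Gamma\kappa+1/\omega .
\end{equation}
The window $k_0,\dots,k_0+n$ is called \emph{slow} if $d_{k_0+n}^2>(1-\eta)d_{k_0}^2$. If only finitely many windows of length $n$ are slow, Theorem \ref{glob} gives $\vartheta\le(1-\eta)^{1/n}\le1-\eta/n$, that is,
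\begin{equation}\label{noslow}
(1-\vartheta)^{-1}\le n/\eta .
\end{equation}
It therefore suffices to bound the length of a slow window.

Fix a slow window and renumber the iterates so that $k_0=0$. Divide all vectors by $d_0$ and all function values by $d_0^2$. This preserves \eqref{ebp}, \eqref{ebd} and the relations derived above, so we may take $d_0=1$. Then
\begin{equation}\label{slow}
1-\eta\le d_k^2\le\|v^k\|^2\le1\quad(0\le k\le n),\qquad\sum_{k=0}^{n-1}D_k\le\eta .
\end{equation}
An interval $I=\{i,\dots,j-1\}\subseteq\{0,\dots,n-1\}$ is called \emph{long} if $N:=j-i\ge n/2$. By \eqref{len} and $\omega\le2\rho$, a long interval satisfies
\begin{equation}\label{long}
\frac{\Gamma\kappa}N\le2\eta,\qquad\frac1{\omega N}\le2\eta,\qquad\frac1{\rho N}\le4\eta .
\end{equation}
Summing \eqref{cross} and \eqref{pyth} over it gives
\begin{equation}\label{sums}
\Big|\sum_{k\in I}\ip{x^k}{b^k}\Big|\le1,\qquad
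\sum_{k\in I}\Big(\beta\|x^k\|^2+\frac\sigma\rho\|b^k\|^2\Big)\le2N .
\end{equation}
In the next two lemmas, the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{virial}
There is an absolute constant $C_1$ such that, on every long interval $I$ of a slow window,
\[
\frac1{|I|}\sum_{k\in I}\beta\dist^2(x^k,\Omega_D)\ge\frac12-C_1\sqrt\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: norms are close to distances.} By \eqref{slow}, $\|v^k\|^2\le\|v^k-e\|^2+\eta$ for all $e\in W$. Equivalently,
\begin{equation}\label{normal}
2\ip{v^k}e\le\|e\|^2+\eta\qquad(e\in W,\ 0\le k\le n).
\end{equation}
Averaging this inequality gives
\begin{equation}\label{nv}
\|v_I^+\|^2\le\dist^2(v_I^+,W)+\eta .
\end{equation}
Let $\bar x\in\Omega_D$. Then $(\sqrt\beta\,\bar x/2,0)\in W$, so \eqref{normal} gives $\beta\ip{w^k}{\bar x}\le\beta\|\bar x\|^2/4+\eta$. Also $A\bar x\in\partial f(0)$, so $\ip{a^k}{\bar x}\le f(y^{k+1})\le\epsilon_k$. Since $x^k=w^k+\sigma a^k-\sigma r^k$, Young's inequality yields
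\[
2\beta\ip{x^k}{\bar x}\le\beta\|\bar x\|^2+2\eta+\frac{2\epsilon_k}\rho+2\beta\sigma^2\|r^k\|^2
\le\beta\|\bar x\|^2+2\eta+\frac{2D_k}\omega .
\]
Hence, for every nonempty $I'\subseteq\{0,\dots,n-1\}$,
\begin{equation}\label{nx}
\beta\|x_{I'}\|^2\le\beta\dist^2(x_{I'},\Omega_D)+2\eta+2D_{I'}/\omega .
\end{equation}

\emph{Step 2: the means over $I$ are small.} Telescoping and \eqref{slow} give
\[
\|r_I\|\le2\sqrt\beta/N,\qquad\|(\Delta p)_I\|_P\le2/N,\qquad2\epsilon_I\le D_I\le\eta/N .
\]
Recall that $\beta\sigma^2h+s=\alpha$ and $2\sqrt{\alpha\beta}\le\Gamma$. By \eqref{md}, \eqref{mp} and \eqref{long}, each of
\[
\sqrt\beta\dist(\hat x_I,\Omega_D),\qquad\sqrt\alpha\dist(p_I,\Omega_P),\qquad\sigma\sqrt\beta\,\|r_I\|
\]
is $O(\eta)$. So are $\sqrt\beta\dist(x_I,\Omega_D)$ and, by \eqref{mv}, $\dist(v_I^+,W)$. Define
\[
t^k=\big(-\sigma\sqrt\beta\,a^k,\ P^{1/2}p^k\big)=v^{k+1}-\big(\sqrt\beta\,(x^k+(1-\rho)\sigma r^k),\ 0\big).
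\]
From \eqref{nv} and \eqref{nx} we conclude that
\begin{equation}\label{means}
\sqrt\beta\,\|x_I\|+\|t_I\|=O(\sqrt\eta).
\end{equation}

\emph{Step 3: summation over pairs of indices.} Since $v^{k+1}-v^k=(-r^k/\sqrt\beta,\,P^{1/2}\Delta p^k)$, identity \eqref{pair} becomes
\[
\ip{\xi^k}{p^l}=\beta\ip{x^k}{w^l-w^{l+1}}+\ip{t^l}{v^k-v^{k+1}}.
\]
Sum over $i\le l<k<j$. The first term telescopes in $l$ and the second in $k$, so
\[
\sum_{i\le l<k<j}\ip{\xi^k}{p^l}=\sum_{k\in I}\Big(\beta\ip{x^k}{w^i-w^k}+\ip{t^k}{v^{k+1}-v^j}\Big).
\]
We have $\ip{\xi^k}{p^l}\le\Phi^*(\xi^k)+\Phi(p^l)$, and both functions are nonnegative. The left side is therefore at most $N\sum_{k\in I}\epsilon_k\le N\eta$. By \eqref{means},
\begin{equation}\label{vir}
\frac1N\sum_{k\in I}\Big(\ip{t^k}{v^{k+1}}-\beta\ip{x^k}{w^k}\Big)\le O(\sqrt\eta).
\end{equation}
The summand equals
\[
\|v^{k+1}\|^2-2\beta\|x^k\|^2-\tfrac2\rho\ip{x^k}{b^k}+\beta\sigma\ip{r^k}{\rho x^k-(1-\rho)w^{k+1}}.
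\]
The mean of the third term is $O(\eta)$ by \eqref{long} and \eqref{sums}. The mean of $\beta\sigma^2\|r^k\|^2$ is at most $\eta/(\omega N)\le2\eta^2$. By \eqref{slow}, \eqref{sums} and the Cauchy--Schwarz inequality, the mean of the fourth term is also $O(\eta)$. Since $\|v^{k+1}\|^2\ge1-\eta$, inequality \eqref{vir} shows that the mean of $\beta\|x^k\|^2$ is at least $\frac12-O(\sqrt\eta)$. Apply \eqref{nx} to each singleton in $I$ and average to finish.
\end{proof}

\begin{lemma}\label{kinetic}
Let $\gamma=\rho/(2-\rho)$ and $I_0=\{2\ell,\dots,n-2\ell-1\}$. In a slow window,
\begin{align}
\sum_{k\in I_0}G_k&\le\sigma\rho\sum_{k=0}^{n-1}\|r^k\|^2+O\big(\eta^{-2}\sqrt{\gamma/n}\big),\label{kin1}\\
\sum_{k\in I_0}\|\Delta p^k\|_P^2&=O(\eta^{-2}\rho).\label{kin2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $0\le X_k\le Y_k+Z_{k-1}-Z_k$ and $Y_k\ge0$ for $i<k<j$, where $j-i\ge2\ell$. Sum over $i+m<k<j-m$, and then average over $m=0,\dots,\ell-1$. This gives
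\begin{equation}\label{trim}
\sum_{k=i+\ell}^{j-\ell-1}X_k\le\sum_{i<k<j}Y_k+\frac1\ell\sum_{k=i}^{j-1}|Z_k| .
\end{equation}
By \eqref{slow}, \eqref{sums} and the Cauchy--Schwarz inequality,
\[
\sum_{k=0}^{n-1}\|x^k\|\,\|r^k\|\le\sqrt{2\gamma n},\qquad
\sum_{k=0}^{n-1}\sigma\|r^k\|\,\|b^k\|\le\sqrt{2\gamma n}.
\]
Also $|\mathcal M_k|\le\epsilon_k+\rho\big(\beta\|x^k\|^2+\frac\sigma\rho\|b^k\|^2\big)$, so $\sum_{k=0}^{n-1}|\mathcal M_k|\le3\rho n$. Applying \eqref{trim} to \eqref{desM} with $(i,j)=(0,n)$ gives
\[
\frac1\rho\sum_{k=\ell}^{n-\ell-1}\|\Delta z^k\|_T^2\le\sqrt{2\gamma n}+\frac3\eta .
\]
Because $n\ge1/\omega$, we have $\sqrt{\gamma n}\ge(2-\rho)^{-1}\ge\frac12$. Therefore
\[
\sum_{k=\ell}^{n-\ell-1}|\mathcal L_k|\le\eta+\frac\eta{2(2-\rho)}+2\sqrt{2\gamma n}+\frac3\eta=O\big(\eta^{-1}\sqrt{\gamma n}\big).
\]
Applying \eqref{trim} to \eqref{desL} with $(i,j)=(\ell,n-\ell)$ proves \eqref{kin1}.

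If $\rho\ge1$, then \eqref{kin2} follows from \eqref{slow}. If $\rho<1$, it follows from \eqref{kin1}, because $\sigma\rho\sum_k\|r^k\|^2\le\gamma\le\rho$ and $\sqrt{\gamma/n}\le\rho$.
\end{proof}

\subsection{Upper bounds on the asymptotic factor}

\begin{theorem}\label{order}
There is an absolute constant $C_2$ such that, for all values of the parameters,
\[
\tau^*\le C_2\big(\Lambda\kappa^2+\Gamma\kappa+1/\omega\big).
\]
\end{theorem}

\begin{proof}
Fix an absolute $\eta$ with $C_1\sqrt\eta\le\frac14$, and consider a slow window. By \eqref{md} for a singleton,
\[
\beta\dist^2(x^k,\Omega_D)\le4\Big((1+h\kappa^2)\beta\sigma^2\|r^k\|^2+\beta s\kappa^2\|\Delta p^k\|_P^2+4\beta\kappa\epsilon_k\Big).
\]
Sum over the long interval $I_0$. The sum on the left is at least $n/8$ by Lemma \ref{virial}. On the right use \eqref{slow} and \eqref{kin2}, noting that $\beta s\rho=s/\sigma$. We obtain
\[
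n\le C'\big(\Lambda\kappa^2+\Gamma\kappa+1/\omega\big)
\]
with an absolute constant $C'$. The least $n$ of the form \eqref{len} that exceeds this bound is still $O(\Lambda\kappa^2+\Gamma\kappa+1/\omega)$. No sufficiently late window of that length is slow, so \eqref{noslow} applies.
\end{proof}

For the exact constant we need a better use of \eqref{ebd}. The two subproblems see multipliers that differ, in part, by a delay of about $1/\rho$ steps. We remove this part by averaging their subgradients over slightly different intervals.

\begin{theorem}\label{sharp}
For fixed $\rho,\sigma,s,L_A,L_B$, we have $\limsup_{\kappa\to\infty}\tau^*/\kappa^2\le\Lambda$.
\end{theorem}

\begin{proof}
Fix $\eta$ with $C_1\sqrt\eta\le\frac14$. In this proof the constants in $O(\cdot)$ may depend on $\eta,\rho,\sigma,s,L_A,L_B$, but not on $\kappa$, $n$ or the run. Consider a slow window of length $n=\ell/\eta\ge\eta\Lambda\kappa^2$. Put $m=\lceil\sqrt\kappa\,\rceil$ and $l=\lceil1/\rho\rceil$. For large $\kappa$, the inequality in \eqref{len} holds and $m+l\le\ell$. Hence
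\[
I_1=\{k\in I_0:k+m+l\in I_0\}
\]
is a long interval with at least $(1-5\eta)n$ elements.

For a vector sequence $\zeta$, let $|\zeta|=(\sum_{k\in I_1}\|\zeta^k\|^2)^{1/2}$. Write $\zeta\approx\zeta'$ if $|\zeta-\zeta'|=O(1/m)$. Define two averages by
\[
(\mathsf E\zeta)^k=\frac1m\sum_{i=1}^m\zeta^{k+i},\qquad
(\mathsf E'\zeta)^k=\Big(1-\frac1{\rho l}\Big)(\mathsf E\zeta)^k+\frac1{\rho l}(\mathsf E\zeta)^{k+l}.
\]
Both are convex combinations of shifts. By \eqref{slow}, \eqref{kin1} and \eqref{dx}, each of the sequences $r$, $\Delta a$, $\Delta b$, $\Delta x$ and $P^{1/2}\Delta p$ has $\ell^2$-norm $O(1)$ on $I_0$. For any such sequence $\zeta$,
\[
(\mathsf E\zeta)^k-(\mathsf E\zeta)^{k-1}=(\zeta^{k+m}-\zeta^k)/m .
\]
Thus shifting $\mathsf E\zeta$ by any of $-1,0,\dots,l$ steps gives a sequence $\approx\mathsf E\zeta$. Set
\[
U=|\mathsf E\Delta b|,\qquad V=|P^{1/2}\mathsf E\Delta p| .
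\]

\emph{Step 1: the dual error.} We have $(\mathsf E'x-\mathsf Ex)^k=(\rho l)^{-1}\sum_{i=1}^l(\mathsf E\Delta x)^{k+i}$. By \eqref{dx},
\[
\mathsf E(x-\sigma r)\approx\mathsf E'x+\tfrac\sigma\rho\mathsf E\Delta b .
\]
Define $\check x=\mathsf E'x+\theta\frac\sigma\rho\mathsf E\Delta b$ and $\check\xi=(\mathsf E\xi_1,\mathsf E'\xi_2)$. Then \eqref{xi} gives
\[
K^*\check x-\check\xi\approx\tfrac\sigma\rho J^*\mathsf E\Delta b+P\,\mathsf E\Delta p .
\]
Jensen's inequality, applied separately to $f^*$ and $g^*$, gives $\sum_{k\in I_1}\Phi^*(\check\xi^k)\le\eta$. Moreover $|x-\check x|=O(m)$, since each difference $x^{k+i}-x^k$ that occurs is a sum of at most $m+l$ increments. By \eqref{ebd} and Minkowski's inequality,
\begin{equation}\label{dual}
\Big(\sum_{k\in I_1}\dist^2(x^k,\Omega_D)\Big)^{1/2}\le\kappa\Big(\frac{\sigma\sqrt h}\rho U+\sqrt s\,V\Big)+O(\sqrt\kappa).
\end{equation}

\emph{Step 2: the increments.} We have $\mathsf E\Delta a+\mathsf E\Delta b=\mathsf E\Delta r\approx0$, so $|\mathsf E\Delta a|^2=U^2+O(1/m)$. All three coefficients in $G_k$ are positive. Jensen's inequality and \eqref{kin1} therefore give
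\[
V^2+\frac{2\sigma}\rho U^2\le\sigma\rho\sum_{k=0}^{n-1}\|r^k\|^2+O(\kappa^{-1/2}).
\]
Multiply by $(2-\rho)/\rho$, add $V^2\le\sum_{k=0}^{n-1}\|\Delta p^k\|_P^2$, and use \eqref{slow}. This yields
\[
\frac2\rho\Big(\frac{\sigma(2-\rho)}\rho U^2+V^2\Big)\le\eta+O(\kappa^{-1/2}).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Big(\frac{\sigma\sqrt h}\rho U+\sqrt s\,V\Big)^2\le\sigma\Lambda\Big(\frac{\sigma(2-\rho)}\rho U^2+V^2\Big)\le\frac{\eta\Lambda}{2\beta}+O(\kappa^{-1/2}).
\end{equation}

\emph{Step 3: conclusion.} Combining \eqref{dual} and \eqref{cs} with Lemma \ref{virial} on $I_1$ gives
\[
(1-5\eta)(1-2C_1\sqrt\eta)\,n\le\eta\Lambda\kappa^2+C''\kappa^{3/2},
\]
where $C''\ge0$ does not depend on $\kappa$, $n$ or the run. Let $n$ be the least multiple of $1/\eta$ that violates this inequality. It exceeds $\eta\Lambda\kappa^2$, so no sufficiently late window of this length is slow. By \eqref{noslow},
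\[
\limsup_{\kappa\to\infty}\frac{\tau^*}{\kappa^2}\le\frac\Lambda{(1-5\eta)(1-2C_1\sqrt\eta)} .
\]
Let $\eta\to0$.
\end{proof}

\section{Lower bounds for sPGADMM}\label{sec5}

All examples in this section have $c=0$ and satisfy the error bound of Assumption \ref{as2} globally. The first is a system of two linear equations. When $s>0$ it uses rank-one proximal operators, arranged so that the two terms of $\Lambda$ add up in a single run.

\begin{lemma}\label{low1}
If $h\kappa^2>1$, then $\tau^*\ge\Lambda(\kappa^2-h^{-1})$.
\end{lemma}

\begin{proof}
Define $\Psi\in(0,\pi/2)$ by $h\kappa^2\sin^2\Psi=1$, and put
\[
\phi=\frac{h\Psi}{\omega\Lambda},\qquad
\psi_1=\frac{sh\Psi}{\sigma L_A^2\Lambda},\qquad
\psi_2=\frac{sh\Psi}{\sigma L_B^2\Lambda}.
\]
Then $\phi+\psi_1+\psi_2=\Psi$. Write $e(t)=(\cos t,\sin t)^\top$, and take the orthonormal bases
\[
(e_1,e_1')=\big(e(0),e(-\tfrac\pi2)\big),\qquad(e_2,e_2')=\big(e(\phi),e(\phi+\tfrac\pi2)\big).
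\]

\emph{The problem.} Suppose first that $s>0$. Let $\mathcal X=\mathcal Y=\mathcal Z=\R^2$ and $f=g=0$. For a small $\delta>0$, set $S=T=s\,e(\delta)e(\delta)^\top$ and
\begin{align*}
A^*y&=L_A\big(\cos\psi_1\ip{e(0)}y\,e_1+\sin\psi_1\ip{e(\delta)}y\,e_1'\big),\\
B^*z&=L_B\big(\cos\psi_2\ip{e(0)}z\,e_2+\sin\psi_2\ip{e(\delta)}z\,e_2'\big).
\end{align*}
The norm bounds hold. Assumption \ref{as1} holds because $e(0)$ and $e(\delta)$ are linearly independent.

At $\delta=0$, the ranges of $A^*$ and $B^*$ are lines at angle $\Psi$. Then $KK^*$ has determinant $L_A^2L_B^2\sin^2\Psi$ and trace $L_A^2+L_B^2$. Its least eigenvalue strictly exceeds their quotient, which is $\kappa^{-2}$. Choose $\delta>0$ so small that still $KK^*\succeq\kappa^{-2}\mathrm{Id}$. Since $R(u)=(-K^*x,Kp)$, we get $\dist(u,\Omega)\le\kappa\|R(u)\|$ for all $u$.

\emph{The iteration.} Here $\xi^k=0$, so \eqref{xi} reads
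\[
B(w^k-\sigma b^k)=T(z^k-z^{k-1}),\qquad A(w^k-2\sigma b^k-\sigma a^k)=S(y^{k+1}-y^k).
\]
Compare the coefficients of $e(0)$ and $e(\delta)$. With $\tilde w^k=w^k-2\sigma b^k$, we find
\begin{align*}
\sigma b^k&=\ip{w^k}{e_2}e_2+\chi_2^ke_2',&\chi_2^k&=(1-\mu_2)\chi_2^{k-1}+\mu_2\ip{w^k}{e_2'},\\
\sigma a^k&=\ip{\tilde w^k}{e_1}e_1+\chi_1^ke_1',&\chi_1^k&=(1-\mu_1)\chi_1^{k-1}+\mu_1\ip{\tilde w^k}{e_1'},
\end{align*}
where $\chi_1^k=\sigma\ip{a^k}{e_1'}$, $\chi_2^k=\sigma\ip{b^k}{e_2'}$ and
\[
\mu_1=\frac{\sigma L_A^2\sin^2\psi_1}{s+\sigma L_A^2\sin^2\psi_1},\qquad
\mu_2=\frac{\sigma L_B^2\sin^2\psi_2}{s+\sigma L_B^2\sin^2\psi_2}.
\]
Together with \eqref{w}, this is a linear recursion for the state $(w^k,\chi_1^{k-1},\chi_2^{k-1})\in\R^4$. Every initial state occurs in some run. Indeed, choose $w^0$, $y^0$ and an auxiliary $z^{-1}$ that represent it, solve $B(w^0-\sigma B^*z^0)=T(z^0-z^{-1})$ for $z^0$, and put $x^0=w^0-\sigma B^*z^0$.

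We compute the characteristic polynomial in $\lambda$. Put $\zeta=\lambda-1$, $\nu=1+2\zeta/\rho$ and
\[
t_i=1-\frac{2\mu_i\lambda}{\zeta+\mu_i},\qquad H_i=-e_ie_i^\top+t_i\,e_i'e_i'^\top .
\]
The block of the recursion that maps $(\chi_1,\chi_2)$ to itself is triangular, with diagonal entries $1-\mu_i$. Substituting $\chi_i^k=\lambda\chi_i^{k-1}$ gives $\tilde w^k=H_2w^k$ and $w^k-2\sigma r^k=H_1H_2w^k$. By the Schur complement formula, the characteristic polynomial is
\[
\tfrac{\rho^2}4(\zeta+\mu_1)(\zeta+\mu_2)\det(\nu\,\mathrm{Id}-H_1H_2).
\]
The trace and determinant of $H_1H_2$ give
\[
\det(\nu\,\mathrm{Id}-H_1H_2)=(\nu-1)(\nu-t_1t_2)+\nu(1+t_1)(1+t_2)\sin^2\phi .
\]
Furthermore,
\[
1+t_i=\frac{2(1-\mu_i)\zeta}{\zeta+\mu_i},\qquad
1-t_1t_2=\frac{2(\mu_1+\mu_2-2\mu_1\mu_2)\zeta\lambda}{(\zeta+\mu_1)(\zeta+\mu_2)} .
\]
So the characteristic polynomial is $(\lambda-1)^2Q(\lambda)$, where $Q$ is the monic quadratic
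\[
Q(\lambda)=(\zeta+\mu_1)(\zeta+\mu_2)+\rho(\mu_1+\mu_2-2\mu_1\mu_2)\lambda+\rho(\rho+2\zeta)(1-\mu_1)(1-\mu_2)\sin^2\phi .
\]

\emph{The rate.} We have $Q(1)>0$ and
\[
Q(0)=(1-\mu_1)(1-\mu_2)(1-\omega\sin^2\phi).
\]
Hence there is an eigenvalue $\lambda\ne1$ with $|\lambda|^2\ge Q(0)$. For at least one of the real and imaginary parts of an eigenvector, the increments of the state have root convergence factor $|\lambda|$. These increments are linear in those of the iterates, so the corresponding run has $\vartheta\ge Q(0)$. Therefore
\[
1-\vartheta\le\omega\phi^2+\frac\sigma s\big(L_A^2\psi_1^2+L_B^2\psi_2^2\big)=\frac{h\Psi^2}\Lambda\le\frac{h\tan^2\Psi}\Lambda=\frac1{\Lambda(\kappa^2-h^{-1})} .
\]

If $s=0$, then $\phi=\Psi$. Take $\mathcal Y=\mathcal Z=\R$, $f=g=0$, $A^*y=L_Aye_1$ and $B^*z=L_Bze_2$. The estimate for $KK^*$ is unchanged. The state is $w^k$ alone, and its characteristic polynomial is $Q$ with $\mu_1=\mu_2=0$. This is the familiar case of two lines \cite{BBNPW}, and again $1-\vartheta\le\omega\Psi^2=h\Psi^2/\Lambda$.
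\end{proof}

\begin{lemma}\label{low2}
If $\kappa\ge8\max\{1,h^{-1/2}\}$, then $\tau^*\ge\Gamma\kappa/28$.
\end{lemma}

\begin{proof}
Let $\mathcal X=\mathcal Y=\mathcal Z=\R$ and $f(y)=\mu y^2/2$. The first component of $R$ is then $R_1=(\mu y-Ax)/(1+\mu)$. Assumption \ref{as1} is immediate in the three examples below. In each of them, a linear function of the iterate is multiplied at every step by a number $1-t$ with $0<t<2$. Starting with a nonzero value of this function gives $\tau^*\ge1/(2t)$.

(i) Let $A=B=0$, $S=T=s$, $g=f$ and $\mu=2/\kappa$. The error bound holds with modulus $1+1/\mu\le\kappa$. The sequence $y^k$ has $t=\mu/(s+\mu)$, so $\tau^*\ge s\kappa/4$.

(ii) Let $A=B=\sqrt h$, $S=T=0$, $g=0$ and $\mu=8/\kappa$. Here $R_2=-\sqrt h\,x$ and $R_3=\sqrt h\,(y+z)$. Solving for $x$, $y$ and $z$ in turn gives
\[
|x|+|y|+|z|\le\big(2+2h^{-1/2}+4/\mu\big)\|R(u)\|\le\kappa\|R(u)\| .
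\]
Start with $x^0=0$. Then $x^k=0$ and $\mu y^{k+1}=-\sigma\sqrt h\,r^k$ for all $k$. Thus $w^k$ has $t=\rho\mu/(\mu+\sigma h)$, and $\tau^*\ge\sigma h\kappa/(16\rho)$.

(iii) Let $A=L:=\min\{1,\sqrt h\}$, $B=0$, $S=T=0$, $g(z)=z^2/2$ and $\mu=L^2\kappa/4$. Here $R_2=z/2$ and $R_3=Ly$, so
\[
|x|+|y|+|z|\le\big(2+2/L+2\mu/L^2\big)\|R(u)\|\le\kappa\|R(u)\| .
\]
We have $y^{k+1}=Lx^k/(\mu+\sigma L^2)$. Thus $x^k$ has $t=\sigma\rho L^2/(\mu+\sigma L^2)$, and $\tau^*\ge\beta\kappa/8$.

Adding the three estimates gives $\Gamma\kappa\le(4+16+8)\tau^*$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\tau^*=(1-\vartheta^*)^{-1}$, where $\vartheta^*$ is the worst asymptotic factor over all admissible runs.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $\rho\in(0,2)$, $\sigma,L_A,L_B>0$, $s\ge0$ and $\kappa\ge8\max\{1,h^{-1/2}\}$,
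\[
\tfrac1{30}\big(\Lambda\kappa^2+\Gamma\kappa\big)\le\tau^*\le C\big(\Lambda\kappa^2+\Gamma\kappa\big).
\]
\item[(b)] For fixed $\rho,\sigma,s,L_A,L_B$,
\[
\lim_{\kappa\to\infty}\frac{\tau^*}{\kappa^2}=\frac{L_A^2L_B^2}{\rho(2-\rho)(L_A^2+L_B^2)}+\frac s\sigma .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we have $h\kappa^2\ge64$, so $1/\omega\le\Lambda\kappa^2$, and Theorem \ref{order} gives the upper bound. Lemmas \ref{low1} and \ref{low2} give $\Lambda\kappa^2+\Gamma\kappa\le(\frac{64}{63}+28)\tau^*$. Part (b) follows from Theorem \ref{sharp} and Lemma \ref{low1}.
\end{proof}

The quantity contracted in \cite[Theorem 4.1]{WLX} is equivalent to $\dist^2(u^k,\Omega)+\|\Delta z^k\|_T^2$, which dominates a multiple of $d_k^2$. By Theorem \ref{glob}, no improvement of that theorem can give a factor below $\vartheta^*$ for all admissible runs, whatever norm it uses.

\begin{corollary}
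Let $\kappa\ge8\max\{1,h^{-1/2}\}$. The following hold up to absolute constant factors.
\begin{enumerate}
\item[(i)] For classical ADMM, that is, $\rho=1$ and $s=0$, we have $\tau^*\asymp h\kappa^2$ for every $\sigma\in[(h\kappa)^{-1},\kappa]$.
\item[(ii)] For every $s\ge0$, $\inf_{\rho,\sigma}\tau^*\asymp h\kappa^2+s\kappa$, and this order is attained at $\rho=1$, $\sigma=\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
We always have $\Lambda\ge h$ and $\Gamma\ge s$. Substitute the stated parameters into Theorem \ref{main}(a) for the upper bounds.
\end{proof}

\section{Conclusions}\label{sec6}

Under the hypotheses of \cite{WLX}, we have determined the worst asymptotic rate of sPGADMM up to an absolute constant in $(1-\vartheta^*)^{-1}$ when $\kappa\ge8\max\{1,h^{-1/2}\}$, and its exact leading term as $\kappa\to\infty$. To leading order, general nonsmooth convex problems are no slower than systems of two linear equations. The leading coefficient is smallest at $\rho=1$, and it involves the penalty and the proximal terms only through $s/\sigma$. With a suitable penalty, proximal operators of norm up to $h\kappa$ cost only a constant factor in the worst case.

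These results concern the local rate. They do not bound the time needed to reach the neighborhood in which calmness holds. The exact constant when $\Gamma\kappa$ is comparable to or larger than $\Lambda\kappa^2$ is also left open.

\end{document}
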